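# On the differential approximation of MIN SET COVER with frequency at least three: greedy is optimal up to a constant unless NP ⊆ BPP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study MIN SET COVER when every set has at most $\Delta$ elements and every element lies in at least $k$ sets. On these instances the greedy algorithm has differential approximation ratio at least $\Gamma(1+\frac1{k-1})(\Delta+1)^{-1/(k-1)}$, by a theorem of Caro and Tuza. We prove that, for every fixed $k\ge3$ and every sufficiently large fixed $\Delta$, no polynomial-time algorithm improves on this guarantee by more than a constant factor, unless NP ⊆ BPP. The factor tends to 1 as $k$ grows. For $k=2$, in contrast, greedy is known to be beaten by an unbounded factor. Under the same assumptions and for $k\ge5$, we also show that one cannot find independent sets of density $(1+O(\log k/k))\Delta^{-1/(k-1)}$ in 2-colorable $k$-uniform hypergraphs of maximum degree $\Delta$. This removes the factor $(\log\Delta)^{1/(k-1)}$ from a bound of Guruswami and Sinop.

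## 1 Introduction

An instance of MIN SET COVER consists of a family $\mathcal S$ of $m$ sets whose union is a ground set $C$. One seeks a smallest subfamily with the same union. In MIN WEIGHTED SET COVER the sets have positive weights and the total weight is minimized. The *frequency* of an element is the number of sets containing it.

**Definition 1.** $\mathrm{SC}(k,\Delta)$ is the class of instances in which every element has frequency at least $k$ and every set has at most $\Delta$ elements.

The worst cover is $\mathcal S$ itself. The *differential approximation ratio* of a cover $\mathcal S'$ is therefore $(m-|\mathcal S'|)/(m-\mathrm{opt})$, with cardinalities replaced by weights in the weighted case.

**Remark 1.** Form a hypergraph $H$ whose vertices are the sets of $\mathcal S$. Each element gives an edge, made of the sets that contain it. Set sizes become degrees and frequencies become edge sizes. A subfamily is a cover exactly when its complement $F$ is *independent*, that is, contains no edge. Its differential ratio is then $|F|/\alpha(H)$, where $\alpha(H)$ is the largest size of an independent set.

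Bazgan, Monnot, Paschos and Serrière [3] discard elements of frequency one and thus work in $\mathrm{SC}(2,\Delta)$. They obtain ratio $1.365/\Delta$ for their greedy algorithm SCGREEDY when $\Delta$ is large, $2/(\Delta+1)$ for 2-optimal solutions, and $1/\Delta$ for a weighted algorithm WSC. They suggest that greedy is not the best algorithm for the differential ratio, and they ask how far these bounds can be pushed. Later work confirmed the suggestion. The ratio of greedy is $2/(\Delta+1)$ [11], whereas semidefinite programming gives $\Omega(\log\Delta/(\Delta\log\log\Delta))$ [1].

We show that this advantage over greedy disappears once elements of frequency two are excluded. Fix $k\ge3$ and a sufficiently large $\Delta$. Unless NP ⊆ BPP, the best differential ratio attainable in polynomial time on $\mathrm{SC}(k,\Delta)$ is
$$\Theta\big(\Delta^{-1/(k-1)}\big),$$
with or without weights. A greedy algorithm attains it, and is in fact optimal within a factor $1+O(\log k/\sqrt k)$ (Theorem 1).

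The closest earlier result is due to Guruswami and Sinop [10]. For $k\ge4$, they showed that it is NP-hard, under randomized reductions, to find an independent set of density $O((\log\Delta/\Delta)^{1/(k-1)})$ in a 2-colorable $k$-uniform hypergraph of maximum degree $\Delta$. They also showed that the logarithm is necessary under a combinatorial conjecture on hypergraphs. Theorem 2 removes the logarithm for $k\ge5$, and determines the leading constant up to a factor $1+O(\log k/k)$. To our knowledge, no hardness bound of order $\Delta^{-1/(k-1)}$ was known for any $k\ge3$.

There were reasons to expect the logarithm. It is present in the independence number of every hypergraph whose pair degrees are at most $\Delta^{(k-2)/(k-1)-\varepsilon}$ [16, Theorem 1.9], so it cannot be avoided by sampling edges sparsely and independently. Frieze and Mubayi conjectured that it is also present whenever a fixed subhypergraph is excluded. Cooper and Mubayi [7] refuted that conjecture with explicit hypergraphs, which do not give a hardness result.

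Our new ingredient is the degree reduction of Section 3. The usual method replaces each vertex by $s$ copies and samples edges. Its union bound pays $\log s$ for the position of each chosen copy. We instead place the copies at the leaves of a binary tree and sample complete $k$-partite blocks at every level. At level $j$ the union bound pays only $j$ per vertex. Moreover, each block uses two sibling subtrees, which saves a factor $2^j$ in degree, and the costs of all levels then form a convergent series. Edges with two vertices in one part go back to Turán's construction for triple systems.

Section 2 recalls the greedy bound. Section 4 supplies the inputs of the degree reduction, by adapting known PCP tests. Section 5 proves the two theorems. Throughout, $r=k-1$. Algorithms may be randomized, with success probability at least $1/2$.

## 2 The greedy algorithm on SC(k, Δ)

For integers $d\ge0$ put $\varphi(d)=\prod_{i=1}^d \frac{ri}{ri+1}$. For $d\ge1$ put $\psi(d)=\varphi(d-1)-\varphi(d)=\varphi(d)/(rd)$. The function $\psi$ is decreasing. Write $w_S$ for the weight of $S$, and $d_S$ for its current number of uncovered elements. Consider the following algorithm:

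1. among the sets with $d_S\ge1$, choose one that minimizes $w_S\psi(d_S)$;
2. repeat Step 1 until $C$ is covered, and output the chosen sets.

With unit weights this is the selection rule of SCGREEDY, whose final pruning step can only improve the cover. The next proposition is the argument of Caro and Tuza [6], with weights inserted as in [18] for graphs.

**Proposition 1.** *On weighted instances of $\mathrm{SC}(k,\Delta)$, this algorithm has differential ratio at least $\varphi(\Delta)\ge\Gamma(1+1/r)(\Delta+1)^{-1/r}$.*

**Proof.** Let $\Phi$ be the sum of $w_S\varphi(d_S)$ over the sets not yet chosen. Choosing $S$ removes the term $w_S\varphi(d_S)=r\,d_S\,w_S\psi(d_S)$.

If another set $T$ loses $\ell_T\ge1$ uncovered elements, its term grows by at least $\ell_Tw_T\psi(d_T)\ge\ell_Tw_S\psi(d_S)$. Each newly covered element lies in at least $r$ other sets, all unchosen, so $\sum_T\ell_T\ge r\,d_S$. Hence $\Phi$ never decreases.

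Initially $\Phi\ge\varphi(\Delta)\sum_Sw_S$. At the end, $\Phi$ is the weight of the unchosen sets. This gives the ratio $\varphi(\Delta)$. Finally,
$$\varphi(\Delta)=\frac{\Gamma(1+1/r)\,\Gamma(\Delta+1)}{\Gamma(\Delta+1+1/r)},$$
and log-convexity gives $\Gamma(x+1/r)\le x^{1/r}\Gamma(x)$. ∎

**Remark 2.** The other two algorithms of [3] do not improve in this way. Take disjoint $r$-sets $Z_1,Z_2$ and $\Delta\ge2$ further vertices $v$, with edges $\{v\}\cup Z_1$ and $\{v\}\cup Z_2$. The independent set $Z_1\cup Z_2$ is 2-optimal, and its complement is a possible output of WSC with unit weights. Its ratio is at most $2r/\Delta$.

## 3 Reducing the degree with binary trees

**Definition 2.** An *$r$-ary test* is a finite set $V$ with a probability distribution on tuples $(v_1,\dots,v_r)\in V^r$. The distribution is invariant under permutations of the coordinates, and each $v_i$ is uniform on $V$. Write
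$$\Lambda(h_1,\dots,h_r)=\mathbb E\prod_{i=1}^r h_i(v_i),\qquad \Lambda(h)=\Lambda(h,\dots,h).$$
The test is:

- *$(\sigma,\eta)$-dense* if $\Lambda(h)\ge(\mathbb Eh)^{r+\sigma}-\eta$ for every $h:V\to[0,1]$;
- *$(\theta,\eta)$-sparse* if some $Y\subseteq V$ has $|Y|\ge\theta|V|$ and $\Lambda(1_Y)\le\eta$;
- *2-colorable* if $V$ has a 2-coloring under which no tuple of positive probability is monochromatic.

A 2-colorable test is $(1/2,0)$-sparse. Tests are given as explicit lists with rational probabilities. We ignore the exponentially small error made in sampling them with fair coins.

**Remark 3.** The following operations preserve all three properties, with the same parameters.

- *Symmetrizing:* randomly permute the coordinates. This does not change $\Lambda(h)$, so we need not check symmetry when constructing a test.
- *Padding:* append an independent uniform coordinate and symmetrize. This raises the arity by one and multiplies $\Lambda(h)$ by $\mathbb Eh$.
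- *Cloning:* replace $V$ by $V\times[M]$, and give the entries of a tuple independent uniform second coordinates. A function on $V\times[M]$ acts through its average over $[M]$. After cloning, a tuple has a repeated entry with probability at most $r^2/M$.

**Proposition 2.** *Let $k\ge3$, $\theta\in(0,1]$ and $\sigma\in\{0,1/2\}$, and put $D=720k^2/\theta$. There is a constant $t=t(r,\sigma)\ge1$, with $t(r,0)=(9r)^{1/(r-1)}$, for which the following holds.*

*For every integer $s\ge2$ there are $\eta>0$ and a randomized polynomial-time algorithm that maps an $r$-ary test to an integer $N\ge4k^2$ and a $k$-uniform hypergraph $H$ of maximum degree at most $Ds^r$. With probability at least $2/3$:*

1. *$H$ has between $(1-1/k)Ns$ and $Ns$ vertices;*
2. *if the test is 2-colorable, then so is $H$;*
3. *if the test is $(\theta,\eta)$-sparse, then $\alpha(H)\ge(1-1/k)\theta Ns$;*
4. *if the test is $(\sigma,\eta)$-dense, then $\alpha(H)\le tN$.*

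**Proof.** Put
$$J=\lceil\log_2s\rceil,\qquad \xi=\frac{\theta}{3k},\qquad \eta=\frac{\xi}{120\,r\,2^{Jk}}.$$
Clone with $M=\lceil r^2/\eta\rceil$, and let $N=|V|$ after cloning. Then $N\ge\max\{30J,4k^2\}$, and a tuple has a repeated entry with probability at most $\eta$.

Fix any $X\subseteq\{0,1\}^J$ with $|X|=s$. The vertex set is initially $V\times X$. A *node of level $j$* is a pair $(v,x)\in V\times\{0,1\}^j$. The vertices *below* it are the $(v,y)$ such that $x$ is a prefix of $y$.

A random *pattern of level $j$*, for $1\le j\le J$, is the list of $k$ nodes
$$(v_1,x0),\ (v_1,x1),\ (v_2,x_2),\ \dots,\ (v_r,x_r).$$
Here $(v_1,\dots,v_r)$ is drawn from the test, while $x\in\{0,1\}^{j-1}$ and $x_2,\dots,x_r\in\{0,1\}^j$ are uniform and independent. The pattern is *degenerate* if the $v_i$ are not all distinct. The algorithm is as follows:

1. for each $j=1,\dots,J$, draw $M_j=\lceil 2^{jk-j/4}N\rceil$ independent patterns of level $j$;
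2. for each nondegenerate pattern, add as edges all $k$-sets having one vertex below each of its nodes;
3. delete all vertices of degree greater than $Ds^r$, and all vertices $(v,y)$ such that $v$ occurs in a degenerate pattern;
4. output the hypergraph $H$ induced by the remaining vertices.

*Items 1 to 3.* Let $\nu(x)$ be the number of strings of $X$ with prefix $x$. At level $j$, its average is $s2^{-j}$ and its maximum is at most $2^{J-j}\le2s2^{-j}$. Since
$$\nu(x0)\nu(x1)\le2^{J-j}\,\frac{\nu(x0)+\nu(x1)}2,$$
a pattern of level $j$ creates at most $2(s2^{-j})^k$ edges in expectation.

We have $M_j\le2\cdot2^{jk-j/4}N$ and $\sum_{j\ge1}2^{-j/4}<6$. So the expected number of edges is at most $24Ns^k$. With probability at least $0.9$, the degrees sum to at most $240kNs^k$. In that case at most $240kNs/D=\xi Ns$ vertices have degree greater than $Ds^r$.

There are at most $12\cdot2^{Jk}N$ patterns. The expected number of $v\in V$ occurring in degenerate patterns is thus at most $12r2^{Jk}\eta N=\xi N/10$. With probability at least $0.9$ this number is at most $\xi N$. These two events give item 1.

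For item 2, give $(v,y)$ the color of $v$.

For item 3, let $Y$ witness sparsity. By the same computation, with probability at least $0.9$, at most $\xi N$ elements of $V$ occur in patterns whose $v_i$ all lie in $Y$. Remove these elements from $Y$. The vertices $(v,y)$ of $H$ with $v$ in the remaining set are independent. There are at least $(\theta-3\xi)Ns=(1-1/k)\theta Ns$ of them.

*A union bound at each level.* For a set $A$ of nodes of level $j$, define
$$a(v)=|\{x:(v,x)\in A\}|,\qquad b(v)=|\{x:(v,x0),(v,x1)\in A\}|.$$
A random pattern of level $j$ lies in $A$ with probability
$$p(A)=\Lambda\big(b/2^{j-1},a/2^j,\dots,a/2^j\big)=2\cdot2^{-jr}\Lambda(b,a,\dots,a).$$
Call $A$ *heavy* if $M_jp(A)\ge j|A|+2N$. The probability that some heavy set of level $j$ contains none of the drawn patterns is at most
$$\sum_Ae^{-j|A|-2N}=(1+e^{-j})^{2^jN}e^{-2N}\le e^{-N}.$$
So, except with probability $Je^{-N}\le1/30$, every heavy set at every level contains a drawn pattern. This event and the three earlier ones hold together with probability at least $2/3$. We assume from now on that they hold.

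*Item 4.* Let $F$ be independent in $H$, with $|F|=\tau N$. We may assume $\tau\ge1$. Let $A_j$ be the set of nodes of level $j$ that have a vertex of $F$ below them, and let $a_j,b_j$ be its two functions. Then
$$a_0\le1,\qquad a_j=a_{j-1}+b_j,\qquad \mathbb Ea_J=\tau,\qquad |A_j|\le\tau N.\tag{1}$$
The set $A_j$ contains no drawn pattern. Indeed, the vertices below a degenerate pattern were deleted, and a nondegenerate pattern in $A_j$ would give an edge inside $F$. Hence $A_j$ is not heavy. Since $k=r+1$, this gives
$$2\cdot2^{3j/4}N\,\Lambda(b_j,a_j,\dots,a_j)\le M_jp(A_j)<j\tau N+2N\le3j\tau N.$$
In particular,
$$\Lambda(b_j,a_j,\dots,a_j)\le2j\tau\,2^{-3j/4}.\tag{2}$$

*Case $\sigma=0$.* The form $\Lambda$ is multilinear and symmetric, and it is monotone on nonnegative functions. Replacing $a_{j-1}$ by $a_j$ one argument at a time gives
$$\Lambda(a_j)-\Lambda(a_{j-1})\le r\,\Lambda(b_j,a_j,\dots,a_j).$$
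Sum over $j$, using (1), (2) and $\sum_{j\ge1}j2^{-3j/4}<4$. We get $\Lambda(a_J)\le1+8r\tau$.

On the other hand, density applied to $a_J/2^J$ gives $\Lambda(a_J)\ge\tau^r-2^{Jr}\eta\ge\tau^r-1$. Therefore $\tau^r\le2+8r\tau\le9r\tau$, and $\tau\le(9r)^{1/(r-1)}$.

*Case $\sigma=1/2$.* Put $\beta_j=\mathbb Eb_j$. Density applied to $b_j/2^j$, followed by $b_j\le a_j$ and (2), gives
$$2^{-j/2}\beta_j^{\,r+1/2}-2^{jr}\eta\le\Lambda(b_j)\le2j\tau\,2^{-3j/4}.$$
Since $2^{jr}\eta\le2^{-J}\le j\tau2^{-3j/4}$, we obtain $\beta_j^{\,r+1/2}\le3j\tau2^{-j/4}$.

The series $B_r=\sum_{j\ge1}(3j2^{-j/4})^{1/(r+1/2)}$ converges. By (1),
$$\tau\le1+\sum_j\beta_j\le(1+B_r)\sqrt\tau.$$
So we can take $t(r,1/2)=(1+B_r)^2$. ∎

## 4 Hard families of tests

A *label cover* instance is a bipartite multigraph $(U,W,E)$, regular on the side $W$, with a map $\pi_e:R\to L$ for each edge. A labeling $\lambda$ satisfies $e=uw$ if $\pi_e(\lambda(w))=\lambda(u)$. The *value* is the largest fraction of edges satisfied by a labeling.

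A random $u\in U$ always means the endpoint of a uniform edge. If $e=uw$ is then a uniform edge at $u$, both $e$ and $w$ are uniform. We use three published results.

**Fact 1** (smooth label cover [15]). For every $\zeta>0$ there are $L,R$ for which it is NP-hard to distinguish value 1 from value at most $\zeta$. This holds even when, for every $w$ and all distinct $\rho,\rho'\in R$, a random edge $e$ at $w$ has $\pi_e(\rho)=\pi_e(\rho')$ with probability at most $\zeta$.

**Fact 2** ([4]). For every $\zeta>0$ there is $L=R$ for which the following two cases are NP-hard to distinguish, with all $\pi_e$ bijective. Either some labeling satisfies all edges incident with a set $W'\subseteq W$ of size at least $(1/2-\zeta)|W|$, or the value is at most $\zeta$.

**Fact 3.** Let $x\in[6]^L$ be uniform, and choose each $x'(\ell)$ independently and uniformly from $[6]\setminus\{x(\ell)\}$. For every $\varepsilon>0$ there are $d$ and $\kappa>0$, independent of $L$, with the following property. If all degree-$d$ influences of $f:[6]^L\to[0,1]$ are below $\kappa$, then
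$$\mathbb Ef(x)f(x')\ge(\mathbb Ef)^{5/2}-\varepsilon.$$

Fact 3 is [8, Theorem 3.1] for the random walk on $K_6$, whose nontrivial eigenvalues equal $-1/5$. The Gaussian quantity in that theorem is at least $(\mathbb Ef)^{2/(1-1/5)}$, by Borell's reverse hypercontractive inequality [5].

In each test below, $V$ consists of pairs $(w,y)$ with $w\in W$. For $h:V\to[0,1]$ we write $h_w=h(w,\cdot)$, and $\bar h_w$ for the mean of $h_w$.

The first test is the one used for graphs in [2, 4].

**Lemma 1.** *For every $r\ge2$ and $\eta>0$, it is NP-hard to distinguish $(1/13,0)$-sparse $r$-ary tests from $(1/2,\eta)$-dense ones.*

**Proof.** By padding, we may assume $r=2$. Start from Fact 2 and let $V=W\times[6]^R$. Choose $u$, independent edges $e_1=uw_1$ and $e_2=uw_2$, and $x,x'$ as in Fact 3. Output $(w_1,x\circ\pi_{e_1})$ and $(w_2,x'\circ\pi_{e_2})$.

In the first case of Fact 2, take $Y=\{(w,y):w\in W',\ y(\lambda(w))=1\}$. Its density is at least $1/13$ when $\zeta\le1/26$. Since $x(\lambda(u))\ne x'(\lambda(u))$, we have $\Lambda(1_Y)=0$.

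In the second case, put $f_u(x)=\mathbb E_{e=uw}h_w(x\circ\pi_e)$. Then $\Lambda(h)=\mathbb E_u\mathbb Ef_u(x)f_u(x')$. Take $d,\kappa$ from Fact 3 with $\varepsilon=\eta/2$. Let $P$ be the probability that $f_u$ has a coordinate $\ell$ of degree-$d$ influence at least $\kappa$.

For such a $u$, influences are convex and at most 1, so at least a fraction $\kappa/2$ of the edges $e=uw$ have the property that $\pi_e^{-1}(\ell)$ has degree-$d$ influence at least $\kappa/2$ on $h_w$. Each $h_w$ has at most $2d/\kappa$ coordinates of that influence. Label $u$ by $\ell$, and $w$ by a random such coordinate. This shows $P\kappa^2/(4d)\le\zeta$.

For small $\zeta$ we therefore have $P\le\eta/2$. Fact 3 and Jensen's inequality now give $\Lambda(h)\ge(\mathbb Eh)^{5/2}-\eta$. ∎

The second test is a version of Håstad's set-splitting test [12]. Density statements of this type appear in [14, 10].

**Lemma 2.** *For every $r\ge4$ and $\eta>0$, it is NP-hard to distinguish 2-colorable $r$-ary tests from $(0,\eta)$-dense ones.*

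**Proof.** We may assume $r=4$ and $\eta<1$. Put $\varepsilon=\eta/2$, choose $T$ with $(1-\varepsilon)^T\le\varepsilon$, and apply Fact 1 with $\zeta=\eta/(4T^2)$. Let $V=W\times\mathbb Z_2^R$.

Choose $u$ and independent edges $uw_0,uw_1$, with maps $\pi_0,\pi_1$. Choose uniform $x\in\mathbb Z_2^L$ and $y_0,y_1\in\mathbb Z_2^R$. For $i\in\{0,1\}$ and $\rho\in R$, put $z_i(\rho)=1$ if $x(\pi_i(\rho))=i$. Otherwise let $z_i(\rho)$ be 1 with probability $\varepsilon$ and 0 with probability $1-\varepsilon$, independently. Output
$$(w_0,y_0),\ (w_0,y_0+z_0),\ (w_1,y_1),\ (w_1,y_1+z_1).$$

If $\lambda$ satisfies every edge, color $(w,y)$ by $y(\lambda(w))$. For $i=x(\lambda(u))$ we have $z_i(\lambda(w_i))=1$, so the tuple is not monochromatic.

Now suppose that the value is at most $\zeta$. Fourier expansion gives
$$\Lambda(h)=\mathbb E\sum_{S_0,S_1\subseteq R}\hat h_{w_0}(S_0)^2\,\hat h_{w_1}(S_1)^2\ \mathbb E_x[G_0G_1],\qquad G_i=\prod_{\rho\in S_i}g_i\big(x(\pi_i(\rho))\big),$$
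where $g_i(i)=-1$ and $g_i(1-i)=1-2\varepsilon$. Thus $|g_i|\le1$, $\mathbb Eg_i=-\varepsilon$ and $\mathbb E|g_i|=1-\varepsilon$. The products of squared coefficients are nonnegative weights of total at most 1.

The term $S_0=S_1=\emptyset$ equals $\mathbb E_u(\mathbb E_{e=uw}\bar h_w^2)^2\ge(\mathbb Eh)^4$. For each $S\subseteq R$, fix a subset $S'$ of size $\min\{|S|,T\}$. Assign each other term to the first case below that applies.

- Some $\pi_i$ is not injective on $S_i'$. By smoothness, these terms have expected total weight at most $T^2\zeta$.
- Some $|S_i|\ge T$. Then $|\mathbb E_xG_0G_1|\le(1-\varepsilon)^T\le\varepsilon$.
- The images $\pi_0(S_0)$ and $\pi_1(S_1)$ are disjoint. Then $|\mathbb E_xG_0G_1|=\varepsilon^{|S_0|+|S_1|}\le\varepsilon$.
- The images meet. These terms have expected total weight at most $T^2\zeta$, as we now show.

Label $w$ by choosing $S$ with probability $\hat h_w(S)^2$ and then a random element of $S$. Use an arbitrary label if no nonempty set is chosen. Label $u$ by projecting an independent label of this kind along a random edge at $u$. The expected fraction of satisfied edges is at least $T^{-2}$ times the weight of the last case, and it is at most $\zeta$.

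Altogether, $\Lambda(h)\ge(\mathbb Eh)^4-\varepsilon-2T^2\zeta=(\mathbb Eh)^4-\eta$. ∎

The third test adapts the bipartite graph test of Samorodnitsky and Trevisan [19]; see also the analysis in [13]. We add constant shifts that force one of the answers to be zero.

**Lemma 3.** *Let $p,q$ be integers with $q\ge2$ and $p>2q\ln q$. For every $r\ge p^2$ and $\eta>0$, it is NP-hard to distinguish $(1-1/q,\eta)$-sparse $r$-ary tests from $(0,\eta)$-dense ones.*

**Proof.** We may assume $r=p^2$ and $\eta<1$. Fix a matrix $c\in\mathbb Z_q^{p\times p}$ such that, for all $f,g\in\mathbb Z_q^p$, some sum $f_i+g_j+c_{ij}$ is zero. Such a matrix exists, because a random one fails with probability at most $q^{2p}(1-1/q)^{p^2}<1$.

Put $\varepsilon=\eta/p^2$ and apply Fact 1 with $\zeta=\varepsilon^3/2$. Let $V=W\times\mathbb Z_q^R$. Choose $u$ and independent edges $e_j=uw_j$, with maps $\pi_j$, for $j\in[p]$. Choose uniform $x_1,\dots,x_p\in\mathbb Z_q^L$ and $y_1,\dots,y_p\in\mathbb Z_q^R$. Choose independent noise vectors $z_{ij}\in\mathbb Z_q^R$, each coordinate being uniform with probability $\varepsilon$ and zero otherwise. Output the $p^2$ entries
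$$\big(w_j,\ x_i\circ\pi_j+y_j+c_{ij}\mathbf 1+z_{ij}\big),\qquad i,j\in[p].$$

If $\lambda$ satisfies every edge, let $Y=\{(w,y):y(\lambda(w))\ne0\}$, which has density $1-1/q$. With probability at least $1-p^2\varepsilon$, all $z_{ij}(\lambda(w_j))$ vanish. Some entry then lies outside $Y$, by the choice of $c$. Hence $\Lambda(1_Y)\le\eta$.

Now suppose that the value is at most $\zeta$. For $\omega\in\mathbb Z_q^R$, let $\chi_\omega$ be the corresponding character and $|\omega|$ the size of the support of $\omega$. Define $\pi(\omega)\in\mathbb Z_q^L$ by summing $\omega$ over each fiber of $\pi$, so that $\chi_\omega(x\circ\pi)=\chi_{\pi(\omega)}(x)$. Put
$$K_w=\sum_{\omega\ne0}(1-\varepsilon)^{|\omega|}\hat h_w(\omega)\chi_\omega.$$
Averaging over the noise gives
$$\Lambda(h)=\mathbb E\prod_{i,j}\Big(\bar h_{w_j}+K_{w_j}(x_i\circ\pi_j+y_j+c_{ij}\mathbf 1)\Big),$$
and every factor lies in $[0,1]$. We replace the factors by $\bar h_{w_j}$, one at a time.

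To bound the change caused by the factor $(i,j)$, fix all random choices except $x=x_i$ and $(e,y)=(e_j,y_j)$, and write $e=uw$. No other factor depends on both $x$ and $(e,y)$. So the change has the form
$$\mathbb E_{x,e,y}\big[P(x)\,Q(e,y)\,K_w(x\circ\pi_e+y+c_{ij}\mathbf 1)\big],\qquad 0\le P,Q\le1.$$
Apply Cauchy–Schwarz in $(e,y)$ and then Parseval's identity in $y$. The square of the change is at most
$$\sum_{\beta\in\mathbb Z_q^L}\big|\mathbb E_xP(x)\chi_\beta(x)\big|^2\mu_u(\beta)\le\max_\beta\mu_u(\beta),$$
where
$$\mu_u(\beta)=\mathbb E_{e=uw}\sum_{\omega\ne0:\ \pi_e(\omega)=\beta}(1-\varepsilon)^{2|\omega|}|\hat h_w(\omega)|^2.$$

We bound this maximum using $|\omega|(1-\varepsilon)^{2|\omega|}\le1/\varepsilon$. If $\omega\ne0$ and $\pi_e(\omega)=0$, a fixed element of the support of $\omega$ collides with another one under $\pi_e$. Given $w$, this has probability at most $|\omega|\zeta$. Hence $\mathbb E_u\mu_u(0)\le\zeta/\varepsilon$.

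Next, let $\beta_u$ maximize $\mu_u$ among nonzero vectors, and label $u$ by an element of its support. Label $w$ by choosing $\omega$ with probability $|\hat h_w(\omega)|^2$ and then a random element of its support, arbitrarily if no nonzero $\omega$ is chosen. When $\pi_e(\omega)=\beta_u$, the edge $e$ is satisfied with probability at least $1/|\omega|\ge\varepsilon(1-\varepsilon)^{2|\omega|}$. Hence $\varepsilon\,\mathbb E_u\mu_u(\beta_u)\le\zeta$.

Each replacement therefore changes the expectation by at most $\sqrt{2\zeta/\varepsilon}=\varepsilon$. After all $p^2$ replacements, Jensen's inequality gives
$$\Lambda(h)\ge\mathbb E_u\big(\mathbb E_{e=uw}\bar h_w^{\,p}\big)^p-p^2\varepsilon\ge(\mathbb Eh)^{p^2}-\eta.\qquad∎$$

## 5 Inapproximability of MIN SET COVER

**Theorem 1.** *For every $k\ge3$ there are constants $\gamma_k$ and $\Delta_k$ such that the following holds for every fixed $\Delta\ge\Delta_k$. Unless NP ⊆ BPP, no polynomial-time algorithm has differential ratio at least $\gamma_k\Delta^{-1/(k-1)}$ on $\mathrm{SC}(k,\Delta)$. This remains true for unweighted instances in which every frequency equals $k$ and no set is contained in another. Moreover, $\gamma_k=1+O(\log k/\sqrt k)$ as $k\to\infty$.*

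**Proof.** Choose $\theta$ and $\sigma$ as follows:

- for $k\in\{3,4\}$, take $(\theta,\sigma)=(1/13,1/2)$ and use Lemma 1;
- for $5\le k\le9$, take $(\theta,\sigma)=(1/2,0)$ and use Lemma 2;
- for $k\ge10$, take $(\theta,\sigma)=(1-1/q,0)$ and use Lemma 3, with $p=\lfloor\sqrt r\rfloor\ge3$ and $q$ the largest integer such that $2q\ln q<p$.

In each case, for every $\eta>0$, it is NP-hard to distinguish $(\theta,\eta)$-sparse tests from $(\sigma,\eta)$-dense ones.

Take $D$ and $t$ from Proposition 2, and put $s=\lfloor((\Delta-2)/D)^{1/r}\rfloor$. For sufficiently large $\Delta$ we have $s\ge2$ and
$$(1-1/k)(\Delta/D)^{1/r}\le s\le\sqrt\Delta.\tag{3}$$
Proposition 2 produces a hypergraph $H$ of maximum degree at most $\Delta-2$.

We next eliminate containments between sets. Split the vertices of $H$ into as few groups of size at most $\Delta/2$ as possible. For each group, add $2r$ new vertices and make all their $k$-subsets edges. Divide these vertices into two $r$-sets $Z_1,Z_2$. For each $v$ in the group, add the edges $\{v\}\cup Z_1$ and $\{v\}\cup Z_2$. Call the result $H'$.

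For large $\Delta$, the maximum degree of $H'$ is at most $\Delta$. The number of new vertices is at most $2k(1+3Ns/\Delta)\le N/k$. Hence
$$\alpha(H)\le\alpha(H')\le\alpha(H)+N/k.$$
For any distinct vertices $v,v'$, some edge contains $v$ but not $v'$. If $v$ is old, its two new edges meet only in $v$. If $v$ is new, it lies in a complete hypergraph on $2r\ge k+1$ vertices. So the set cover instance associated with $H'$ has all the stated properties.

With probability at least $2/3$, we have $\alpha(H')\le(1+1/k)tN$ in the dense case. In the sparse case, with the same probability, (3) gives
$$\alpha(H')\ge(1-1/k)^2\theta(\Delta/D)^{1/r}N.$$
Define
$$\gamma_k=\frac{(1+2/k)\,t\,D^{1/r}}{(1-1/k)^2\,\theta}.$$
In the sparse case, an algorithm with ratio $\gamma_k\Delta^{-1/r}$ then yields an independent set of size at least $(1+2/k)tN$. Repetition raises its success probability to $0.99$. We accept when we obtain an independent set of that size. This happens with probability at least $0.66$ in the sparse case and at most $1/3$ in the dense case, so NP ⊆ BPP.

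Finally, for $k\ge10$, both $t=(9r)^{1/(r-1)}$ and $D^{1/r}$ are $1+O(\log k/k)$, while $q=\Omega(\sqrt k/\log k)$. This gives the estimate on $\gamma_k$. ∎

Since $\Gamma(1+1/r)=1-O(1/k)$, Proposition 1 and Theorem 1 differ by a factor $1+O(\log k/\sqrt k)$. In particular, this factor is bounded independently of $k$ and $\Delta$.

**Theorem 2.** *For every $k\ge5$ there are constants $\gamma'_k=1+O(\log k/k)$ and $\Delta'_k$ such that the following holds for every fixed $\Delta\ge\Delta'_k$. Unless NP ⊆ BPP, no polynomial-time algorithm finds an independent set of size at least $\gamma'_k\,m\,\Delta^{-1/(k-1)}$ in every 2-colorable $k$-uniform hypergraph with $m$ vertices and maximum degree at most $\Delta$. Consequently, none properly colors all these hypergraphs with at most $\Delta^{1/(k-1)}/\gamma'_k$ colors.*

**Proof.** Combine Lemma 2 and Proposition 2 with $\theta=1/2$, $\sigma=0$ and $s$ as in (3). Put
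$$\gamma'_k=\frac{(1+1/k)\,t\,D^{1/r}}{(1-1/k)^2}=1+O(\log k/k).$$
If the test is 2-colorable, then with probability at least $2/3$ the hypergraph $H$ is 2-colorable and has $m\ge(1-1/k)Ns$ vertices. By (3), the supposed algorithm then finds an independent set of size at least $(1+1/k)tN$.

If the test is dense, then with probability at least $2/3$ no such set exists. Running the algorithm with a time limit and checking its output, we conclude as before. For the coloring statement, take a largest color class. ∎

Both bounds in Theorem 2 are tight up to a factor $1+O(\log k/k)$. For independent sets, this follows from the proof of Proposition 1. For coloring, the local lemma gives a proper coloring with $\lceil(ek\Delta)^{1/(k-1)}\rceil$ colors [9], and such a coloring can be found efficiently [17]. Neither algorithm uses 2-colorability.

## 6 Conclusions and open problems

Assume that NP is not contained in BPP, and let $\Delta$ be large. On instances whose frequencies are all at least $k\ge3$, the worst-case differential ratio of SCGREEDY can be improved by at most a constant factor. The weighted and unweighted problems, whose relation is raised in [3], have the same approximability on these classes up to that factor.

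Our proofs leave the following questions open.

- Does Theorem 2 hold for $k=4$? Theorem 1 covers $k=3$ and $k=4$, but we do not show that its instances are 2-colorable.
- What is the best constant for a fixed $k$? We have not optimized $\gamma_k$, and it is large for small $k$.
- Can Proposition 2 be derandomized? Both theorems would then hold for deterministic algorithms under P ≠ NP.
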